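\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amssymb,amsmath,amsfonts}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\begin{document}

\title{The Critical Dimension for Covering the Integer Points of Lattice Simplices, and Integer Optimization on Them}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Gribanov and Chirkov gave a polynomial-time algorithm for linear optimization over the non-vertex integer points of a lattice simplex of fixed normalized volume $\Delta$. We study how far this can be improved. Let $\lambda=\log\Delta/\log\log\Delta$. The integer points of every $n$-dimensional lattice simplex lie on $(n+2)\Delta^{o(1)}$ parallel flats of dimension at most $\lambda$, and examples show that $\lambda$ cannot be replaced by $\gamma\lambda$ for any fixed $\gamma<1$. The optimization problem reduces to integer programs in $O(\lambda)$ variables, which gives a randomized algorithm with running time $\Delta^{o(1)}$ times a polynomial in the input length. Conversely, integer programs in $d$ variables with polynomially bounded ranges, coefficients and numbers of constraints embed into simplices with $\lambda=O(d)$. So a running time subexponential in $\lambda$ would give one subexponential in $d$ for all such programs.
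\end{abstract}

\section{Introduction}

We write $[N]$ for $\{1,\dots,N\}$, $e_i$ for the unit vectors and $\mathbf 1$ for the all-ones vector. The restriction of a vector $x$ to an index set $I$ is $x_I$. For $A\in\mathbb Z^{n\times(n+1)}$, the convex hull of the columns is $conv(A)$, and the largest absolute value of an $n\times n$ minor is $\Delta(A)$. The vertex set of a polytope $P$ is $vert(P)$. The dual of a lattice $\Lambda$ is $\Lambda^*$. The determinant of a lattice is measured in its linear span, and $\det\{0\}=1$.

The symbol $\log$ means the binary logarithm, and $poly$ means a polynomial in the input length. For $\Delta\ge16$ we put
\[
L=\log\Delta,\qquad \lambda=\frac{L}{\log L},\qquad\text{so that}\quad 2^{\lambda}=\Delta^{1/\log\log\Delta}.
\]

\begin{definition}
A \emph{lattice simplex} is an $n$-dimensional simplex $S=conv(A)$ with $A\in\mathbb Z^{n\times(n+1)}$. Its \emph{normalized volume} is $V(S)=n!\,vol(S)$. We put $X(S)=(S\cap\mathbb Z^n)\setminus vert(S)$.
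\end{definition}

Given $A$ and $c\in\mathbb Z^n$, we consider the problem
\begin{equation}\label{Prob}
\max\{c^\top x:\ x\in X(S)\}.
\end{equation}
Its feasibility version is the recognition of empty lattice simplices, see Seb\H{o} \cite{SEB}. Using unimodular decompositions of cones, Gribanov and Chirkov obtained the following result.

\begin{theorem}[\cite{GC}]
For fixed $V(S)$, the problem \eqref{Prob} is solvable in time $n^{2\log V(S)}poly$. For fixed $\Delta(A)$, it is solvable in quasi-polynomial time.
\end{theorem}

Gribanov, Malyshev, Pardalos and Veselov \cite[Lemma 6]{GMPV} replaced the decomposition by an enumeration of the integer points of a parallelepiped. This solves \eqref{Prob} in time $V(S)\cdot poly$, which is the best earlier bound known to us for unrestricted $n$. To go below it, we enumerate affine subspaces instead of points.

\begin{definition}
A \emph{flat} is an affine subspace. Let $F(\Delta,k)$ be the least real number with the following property: for every $n$ and every lattice simplex $S\subset\mathbb R^n$ with $V(S)\le\Delta$, the set $S\cap\mathbb Z^n$ can be covered by at most $(n+2)F(\Delta,k)$ flats of dimension at most $k$.
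\end{definition}

A factor linear in $n$ is needed already for the vertices. Coverings of lattice points by flats have been studied in fixed dimension \cite{BCV}, whereas here $n$ is arbitrary.

Our first result, Theorem \ref{ThresholdTh}, shows that $\lambda$ is the critical dimension. For fixed $\gamma>0$ and $\Delta\to\infty$,
\begin{align*}
\log F(\Delta,\gamma\lambda)&=(\log\Delta)^{1/\gamma+o(1)} &&\text{if }\gamma>1,\\
\Delta^{(1-\sqrt\gamma)^2-o(1)}\le F(\Delta,\gamma\lambda)&\le\Delta^{\ln(1/\gamma)+o(1)} &&\text{if }\gamma\le1.
\end{align*}
Thus $F(\Delta,\gamma\lambda)=\Delta^{o(1)}$ if and only if $\gamma\ge1$.

Our second result places \eqref{Prob} between two versions of integer programming in $\Theta(\lambda)$ variables. By Theorem \ref{AlgTh}, it reduces to $2^{o(\lambda)}poly$ integer programs in at most $3\lambda+1$ variables. The algorithm of Reis and Rothvoss \cite{RR} then gives randomized time $\Delta^{o(1)}poly$, and the singly exponential algorithm of the recent preprint \cite{IP} gives deterministic time $\Delta^{O(1/\log\log\Delta)}poly$. In the other direction, Theorem \ref{EmbedTh} treats integer programs in $d$ variables whose ranges, coefficients and numbers of constraints are polynomial in $d$. A running time of $\Delta^{o(1/\log\log\Delta)}poly$ for \eqref{Prob} would solve all of them in time $2^{o(d)}$. The same construction shows unconditionally that candidate lists of the kind used in \cite{GC,GMPV} can require $\Delta^{\Omega(1)}$ points.

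Reductions like ours are usually combined with the Exponential Time Hypothesis. A refutation of that hypothesis has been announced \cite{ETH}. We have not examined it, and no statement below assumes the hypothesis or its negation. We also leave open the exact exponent of $F(\Delta,\gamma\lambda)$ for $\gamma<1$.

\section{Covering the integer points by parallel flats}

We use the standard description of a simplex by a lattice containing $\mathbb Z^N$, see for example \cite{BOR}. Let $S=conv(A)$ and $N=n+1$, and let $\hat A$ be $A$ with the row $\mathbf 1^\top$ appended. The lattice $\Lambda=\hat A^{-1}\mathbb Z^N$ contains $\mathbb Z^N$ with index
\[
|\det\hat A|=V(S)\le(n+1)\Delta(A).
\]
The map $x\mapsto Ax$ identifies $\{x\in\Lambda:\ x\ge0,\ \mathbf 1^\top x=1\}$ with $S\cap\mathbb Z^n$. The points of $X(S)$ correspond to those $x$ whose coordinates are all less than $1$. They are distinct modulo $\mathbb Z^N$, so $|X(S)|\le V(S)$.

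Conversely, let $\Lambda\supseteq\mathbb Z^N$ be a lattice with $\mathbf 1\in\Lambda^*$. The vector $\mathbf 1$ is primitive in $\Lambda^*\subseteq\mathbb Z^N$, so it extends to a basis of $\Lambda^*$. Taking this basis as the rows of $\hat A$, we obtain a lattice simplex with the lattice $\Lambda$. After translating a vertex to the origin, we also have $\Delta(A)=V(S)$. Here and below, bases of lattices and solutions of linear Diophantine systems are computed in polynomial time using the Hermite normal form \cite{SCHR}.

In the rest of this section, $\Lambda$ is any lattice containing $\mathbb Z^N$ with index at most $\Delta$, and
\[
\Sigma_N=\{x\in\mathbb R^N:\ x\ge0,\ \mathbf 1^\top x\le1\}.
\]
The index of $\Lambda^*$ in $\mathbb Z^N$ is then also at most $\Delta$.

\begin{definition}
Let $K\ge1$ be an integer. A \emph{$K$-frame} of $\Lambda$ consists of a set $I\subseteq[N]$ with $(K+1)^{|I|}\le\Delta$ and vectors $u^{(j)}\in\Lambda^*$, $j\notin I$, such that $u^{(j)}$ is supported on $I\cup\{j\}$, $\|u^{(j)}\|_\infty\le K$ and $u^{(j)}_j\ge1$. Its \emph{kernel} is
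\[
W=\{w\in\mathbb R^N:\ \langle u^{(j)},w\rangle=0\text{ for all }j\notin I\}.
\]
\end{definition}

The map $w\mapsto w_I$ is an isomorphism from $W$ onto $\mathbb R^I$. In particular, $\dim W=|I|\le L/\log(K+1)$.

\begin{lemma}\label{FrameLm}
A $K$-frame exists for every $K\ge1$.
\end{lemma}

\begin{proof}
Call $I$ \emph{free} if no non-zero $u\in\Lambda^*$ with $\|u\|_\infty\le K$ is supported on $I$. If $I$ is free, then the vectors of $\{0,\dots,K\}^I$ are distinct modulo $\Lambda^*$, so $(K+1)^{|I|}\le\Delta$. Take a maximal free set $I$. For $j\notin I$, some non-zero $u\in\Lambda^*$ with $\|u\|_\infty\le K$ is supported on $I\cup\{j\}$. Since $I$ is free, $u_j\ne0$, and we take $u^{(j)}=\pm u$.\qed
\end{proof}

The next lemma is the main step. Its proof uses dissociated sets, a standard tool of additive combinatorics \cite{TV}, and Maurey's sampling argument \cite{PIS}. Sampling alone would give a bound quasi-polynomial in $N$, so we first show that $O(L^3)$ coordinates almost determine the translate of $W$ containing a point.

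\begin{lemma}\label{CountLm}
Let $1\le K\le L$, and let $W$ be the kernel of a $K$-frame of $\Lambda$. Then $\Lambda\cap\Sigma_N$ meets at most $(N+1)\,2^{O(K^2\log^2L)}$ translates of $W$. The implied constant is absolute.
\end{lemma}

\begin{proof}
Let $R=\Lambda^*\cap W^\perp$. Call $D\subseteq[N]$ \emph{dissociated} if no non-zero vector of $R\cap\{0,\pm1\}^N$ is supported on $D$.

We first bound the size of a dissociated set $D$. For $v\in\{0,1\}^D$, write the linear function $w\mapsto\langle v,w\rangle$ on $W$ in the coordinates $w_I$. By the equations defining $W$, its coefficients lie in $\frac1{K!}\mathbb Z$ and have absolute value at most $K|D|$. Two vectors $v$ that give the same function and agree modulo $\Lambda^*$ differ by an element of $R$, so they are equal. Hence
\[
2^{|D|}\le\Delta\,(2K\cdot K!\,|D|+1)^{|I|}.
\]
Since $|I|\le L$ and $K\le L$, we get $|D|\le O(L^2\log L)+L\log(|D|+1)$, and so $|D|=O(L^3)$.

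For $a=1,\dots,5$ in turn, let $D_a$ be a maximal dissociated subset of $[N]\setminus(D_1\cup\dots\cup D_{a-1})$. Put $T=I\cup D_1\cup\dots\cup D_5$, so that $|T|=O(L^3)$. Give each $x\in\Lambda\cap\Sigma_N$ a label with two parts:
\begin{enumerate}
\item the unique index $i$ with $x_i>1/2$, or $0$ if there is no such index;
\item the integers $\langle u^{(j)},x\rangle$ for $j\in T\setminus I$.
\end{enumerate}

We claim that if $x$ and $x'$ have the same label, then $y=x-x'$ lies in $W$. We have $\|y\|_1\le2$, and the first part of the label gives $\|y\|_\infty\le1/2$. Let $w\in W$ satisfy $w_I=y_I$. The second part gives $w_T=y_T$. The sets $D_a$ are disjoint, so $\|y_{D_a}\|_1\le2/5$ for some $a$.

Let $j\notin T$. By maximality of $D_a$, some $v\in R\cap\{0,\pm1\}^N$ with $v_j=1$ is supported on $D_a\cup\{j\}$. From $\langle v,w\rangle=0$ we get $|w_j|\le\|w_{D_a}\|_1\le2/5$. Moreover,
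\[
y_j-w_j=\langle v,y-w\rangle=\langle v,y\rangle\in\mathbb Z .
\]
Since $|y_j-w_j|\le1/2+2/5<1$, we have $y_j=w_j$. Thus $y=w$, as claimed.

It remains to count the second parts of the labels. Fix $x$. Consider the random vector that equals $e_i$ with probability $x_i$ for each $i\in T$, and equals $0$ otherwise. Let $\xi$ be the mean of $s=\lceil8K^2\ln(2|T|+2)\rceil$ independent copies of it. For $j\in T\setminus I$, the vector $u^{(j)}$ is supported on $T$, so $\langle u^{(j)},\xi\rangle$ has expectation $\langle u^{(j)},x\rangle$. Hoeffding's inequality for variables in $[-K,K]$ gives
\[
\Pr\bigl(|\langle u^{(j)},\xi-x\rangle|\ge1/2\bigr)\le2e^{-s/(8K^2)}\le\frac1{|T|+1}.
\]
Hence there is a value of $\xi$ for which rounding the numbers $\langle u^{(j)},\xi\rangle$ to the nearest integers gives the whole second part of the label. The possible values of $\xi$ lie in a set of size at most $(|T|+1)^s=2^{O(K^2\log^2L)}$ that does not depend on $x$.\qed
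\end{proof}

Lemma \ref{CountLm} suffices for the algorithm. To locate the critical dimension exactly, we must replace $K^2$ by $K$. For this we need the reverse Minkowski theorem of Regev and Stephens-Davidowitz.

\begin{theorem}[\cite{RS}]\label{RevMink}
There is an absolute constant $C$ with the following property. If $\Gamma$ is a lattice of rank $r\ge1$ and all its sublattices have determinant at least $1$, then $\sum_{y\in\Gamma}\exp(-C\log^2(2r)\|y\|_2^2)\le3/2$. In particular, $\Gamma$ has at most $\frac32\exp(C\rho^2\log^2(2r))$ points of Euclidean norm at most $\rho$.
\end{theorem}

The choice of the sublattice $M$ below comes from the theory of the canonical filtration \cite{GRA}, which is combined with Theorem \ref{RevMink} also in \cite{RS,RR}.

\begin{theorem}\label{CoverTh}
For every integer $K$ with $2\le K\le L$, there is a linear subspace $E$ with $\dim E\le L/\log K$ such that $\Lambda\cap\Sigma_N$ meets at most $(N+1)\,2^{O(K\log^2L)}$ translates of $E$. The implied constant is absolute.
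\end{theorem}

\begin{proof}
Let $W$ be the kernel of a $1$-frame, and let $M_0=\Lambda\cap W$. Then $\dim W\le L$. By Lemma \ref{CountLm}, the set $\Lambda\cap\Sigma_N$ meets at most $(N+1)2^{O(\log^2L)}$ translates of $W$.

For any sublattice $M$ of $\Lambda$, the lattice $M\cap\mathbb Z^N$ has index at most $\Delta$ in $M$, and its determinant is the square root of a positive integer. So the possible values of $\det M$ form a discrete set, and $\det M\ge1/\Delta$.

Choose $M\subseteq M_0$ minimizing $K^{\operatorname{rank}M}\det M$, and let $E$ be its linear span. Minimality gives $M=M_0\cap E$. Comparison with the zero lattice gives $K^{\dim E}/\Delta\le1$, which is the required bound on $\dim E$.

Let $\pi$ be the orthogonal projection onto $E^\perp$. The preimage in $M_0$ of a sublattice $M'\subseteq\pi(M_0)$ has rank $\operatorname{rank}M+\operatorname{rank}M'$ and determinant $\det M\cdot\det M'$. By minimality, $K^{\operatorname{rank}M'}\det M'\ge1$. Hence the lattice $\Gamma=K\pi(M_0)$ either is zero or satisfies the hypothesis of Theorem \ref{RevMink} with $r\le L$.

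Next we split $\Lambda\cap\Sigma_N$ into classes of small Euclidean diameter. Let $p_j$ be the orthogonal projection of $e_j$ onto $W$, and let $H=\{j:\ \|p_j\|_2>1/(2K)\}$. Since $\sum_j\|p_j\|_2^2=\dim W$, we have $|H|\le4K^2L$. Put two points in the same class if they lie in the same translate of $W$ and have the same vector $(\lfloor Kx_j\rfloor)_{j\in H}$. This vector is non-negative and its entries sum to at most $K$, so it takes at most $(|H|+1)^K=2^{O(K\log L)}$ values.

Let $x,x'$ be in the same class and $y=x-x'\in M_0$. Then $\|y\|_2\le\|y\|_1\le2$. For $j\in H$ we have $|y_j|\le1/K$ by construction. For $j\notin H$ we have $|y_j|=|\langle y,p_j\rangle|\le1/K$ as well. Therefore
\[
\|K\pi(y)\|_2^2\le K^2\|y\|_1\|y\|_\infty\le2K .
\]
By Theorem \ref{RevMink}, there are at most $2^{O(K\log^2L)}$ possibilities for $\pi(y)$. So each class meets at most that many translates of $E$. Multiplying by the number of classes completes the proof.\qed
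\end{proof}

\section{Lower bounds and the critical dimension}

Both examples of this section use the fact that a flat of dimension $k$ projects injectively onto some $k$ coordinates. We call a point of $X(S)$ \emph{extreme} if it is a vertex of the convex hull of $X(S)$. Equivalently, it is the unique solution of \eqref{Prob} for some $c$.

\begin{lemma}\label{DilateLm}
Let $K\ge1$ and $d>k\ge0$ be integers. The simplex with the vertices $0,Ke_1,\dots,Ke_d$ has normalized volume $K^d$. At least $(K/d)^{d-k}$ flats of dimension at most $k$ are needed to cover its integer points.
\end{lemma}

\begin{proof}
The simplex has $\binom{K+d}{d}$ integer points, and their projections onto any $k$ coordinates take $\binom{K+k}{k}$ values. The ratio of these numbers is $\prod_{i=k+1}^d(K+i)/i\ge(K/d)^{d-k}$.\qed
\end{proof}

\begin{lemma}\label{BlockLm}
Let $K,m\ge2$ be integers and $N=Km$. There is a lattice simplex $S$ of dimension $N-1$ with $V(S)\le K^N$ such that, for every $k\ge0$, at least $(N/(K+k))^K$ flats of dimension at most $k$ are needed to cover the extreme points of $X(S)$.
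\end{lemma}

\begin{proof}
Split $[N]$ into $K$ blocks of size $m$. Let $\Lambda$ consist of all $x\in\frac1K\mathbb Z^N$ whose $K$ block sums are congruent modulo $1$. It contains $\mathbb Z^N$ with index at most $K^N$, and $\mathbf 1\in\Lambda^*$. Let $S$ be the corresponding simplex.

Choose one index from each block, and consider the face of $S$ spanned by these $K$ vertices. If a point of $X(S)$ lies in this face, then its $K$ chosen coordinates belong to $[0,1)$ and are congruent modulo $1$. So they all equal $1/K$. Conversely, this barycenter belongs to $\Lambda$. It is the only point of $X(S)$ in a face of $S$, and hence it is extreme.

We have found $m^K$ extreme points. A flat of dimension at most $k$ projects injectively onto a set of at most $k$ coordinates. Suppose that $k_a$ of them are in the $a$-th block. The projections of our points take at most $\prod_a(k_a+1)\le(1+k/K)^K$ values, so the flat contains at most that many of the points.\qed
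\end{proof}

\begin{theorem}\label{ThresholdTh}
Let $\gamma>0$ be fixed, and let $\Delta\to\infty$.
\begin{enumerate}
\item If $\gamma>1$, then $\log F(\Delta,\gamma\lambda)=L^{1/\gamma+o(1)}$. The lower bound holds even if only the extreme points have to be covered.
\item If $\gamma\le1$, then $\Delta^{(1-\sqrt\gamma)^2-o(1)}\le F(\Delta,\gamma\lambda)\le\Delta^{\ln(1/\gamma)+o(1)}$.
\end{enumerate}
In both cases, the upper bound holds with parallel flats.
\end{theorem}

\begin{proof}
The map $x\mapsto Ax$ takes translates of a subspace $E$ to parallel flats of dimension at most $\dim E$. For the upper bounds it is therefore enough to cover $\Lambda\cap\Sigma_N$.

Let $\gamma>1$. Theorem \ref{CoverTh} with $K=\lceil L^{1/\gamma}\rceil$ gives $\dim E\le\gamma\lambda$, and hence $\log F(\Delta,\gamma\lambda)\le O(L^{1/\gamma}\log^2L)$.

For the lower bound, fix $\gamma'>\gamma$ and apply Lemma \ref{BlockLm} with $K=\lceil L^{1/\gamma'}\rceil$ and $m=\lfloor L/(K\log K)\rfloor$. Then $V(S)\le\Delta$, $K=o(\lambda)$ and $N=(\gamma'+o(1))\lambda$. At least $(\gamma'/\gamma-o(1))^K$ flats of dimension at most $\gamma\lambda$ are needed. Since $n+2=O(L)$, we get $\log F(\Delta,\gamma\lambda)=\Omega(L^{1/\gamma'})$. As $\gamma'$ can be arbitrarily close to $\gamma$, the first statement follows.

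Let $\gamma\le1$. Theorem \ref{CoverTh} with $K=\lfloor L/\log^3L\rfloor$ gives a cover by $(N+1)\Delta^{o(1)}$ translates of a subspace $E$ of dimension at most $(1+o(1))\lambda$. We now lower the dimension one step at a time.

Suppose that $k=\dim E>\gamma\lambda$. Choose a set $J$ of $k$ coordinates onto which $E$ projects isomorphically, and put $Q=\lfloor\Delta^{1/k}\rfloor$. Since $(Q+1)^k>\Delta$, some non-zero $u\in\Lambda^*$ with $\|u\|_\infty\le Q$ is supported on $J$. This vector is not orthogonal to $E$, and $\langle u,x\rangle$ takes at most $2Q+1\le3\Delta^{1/k}$ values on $\Lambda\cap\Sigma_N$. Replace $E$ by $E\cap u^\perp$. By the time the dimension is at most $\gamma\lambda$, the number of translates has grown by a factor of at most
\[
\prod_{\gamma\lambda<k\le(1+o(1))\lambda}3\Delta^{1/k}=\Delta^{\ln(1/\gamma)+o(1)}.
\]

For $\gamma=1$, the lower bound follows from the first statement by monotonicity. For $\gamma<1$, apply Lemma \ref{DilateLm} with
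\[
K=\lceil L^{1/\sqrt\gamma}\rceil,\qquad d=\lfloor L/\log K\rfloor=(\sqrt\gamma+o(1))\lambda,\qquad k=\lfloor\gamma\lambda\rfloor .
\]
Then $K^d\le\Delta$ and
\[
(d-k)\log\frac Kd=\bigl(\sqrt\gamma-\gamma+o(1)\bigr)\Bigl(\frac1{\sqrt\gamma}-1+o(1)\Bigr)L=\bigl((1-\sqrt\gamma)^2+o(1)\bigr)L .
\]
Division by $d+2=\Delta^{o(1)}$ does not change the exponent.\qed
\end{proof}

\section{On the complexity of optimization over a lattice simplex}

In this section, $\Delta=\max\{V(S),16\}$. An \emph{integer program in $d$ variables} is a problem $\max\{f^\top z:\ Bz\le b,\ z\in\mathbb Z^d\}$ with rational data. We first show that the flats of Lemma \ref{CountLm} can be found by solving such programs.

\begin{theorem}\label{AlgTh}
Let $K$ be an integer with $1\le K\le L$. The problem \eqref{Prob} can be solved deterministically with $2^{O(K^2\log^2L)}poly$ bit operations and calls to an oracle for integer programs of polynomial size in at most $L/\log(K+1)+1$ variables. In particular, $K=\lceil L^{1/3}\rceil$ gives $2^{o(\lambda)}poly$ programs in at most $3\lambda+1$ variables.
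\end{theorem}

\begin{proof}
First, we compute a $K$-frame as in Lemma \ref{FrameLm}. Start with $I=\emptyset$ and scan $j=1,\dots,N$. Compute a basis of the lattice of vectors of $\Lambda^*$ supported on $I\cup\{j\}$, and ask the oracle for a vector $u$ of this lattice with $\|u\|_\infty\le K$ and $u_j\ge1$. This program has $|I|+1$ variables. If $u$ exists, put $u^{(j)}=u$. Otherwise $I\cup\{j\}$ is free, and we add $j$ to $I$. The set $I$ remains free, so $|I|\le L/\log(K+1)$ throughout. At the end, renumber the coordinates so that $I=[d]$.

Second, we list the translates of the kernel that meet $\Lambda\cap\Sigma_N$. For $d\le t\le N$, let $\Lambda_t$ be the projection of $\Lambda$ onto the first $t$ coordinates. It contains $\mathbb Z^t$ with index at most $\Delta$. The set $I$ and the vectors $u^{(d+1)},\dots,u^{(t)}$ form a $K$-frame of $\Lambda_t$. By Lemma \ref{CountLm}, the set
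\[
Z_t=\bigl\{(\langle u^{(j)},x\rangle)_{d<j\le t}:\ x\in\Lambda_t\cap\Sigma_t\bigr\}
\]
has at most $(N+1)2^{O(K^2\log^2L)}$ elements.

The set $Z_d$ consists of the empty vector. For $t>d$, every element of $Z_t$ is an element of $Z_{t-1}$ followed by an integer from $[-K,K]$. To test such a candidate $\zeta$, solve the linear Diophantine system
\[
x\in\Lambda_t,\qquad \langle u^{(j)},x\rangle=\zeta_j\quad(d<j\le t).
\]
Its solution set is empty or is a translate of a lattice of rank $d$. In the latter case, the condition $x\in\Sigma_t$ gives an integer program in $d$ variables. So $Z_t$ is obtained from $Z_{t-1}$ with at most $(2K+1)|Z_{t-1}|$ calls.

Finally, for each $\zeta\in Z_N$, we maximize $c^\top Ax$ over the solutions of the corresponding system, subject to
\[
\mathbf 1^\top x=1,\qquad 0\le x_i\le1-1/V(S)\quad(i\in[N]).
\]
Since $V(S)\Lambda\subseteq\mathbb Z^N$, the upper bounds exclude exactly the vertices of $S$. The best point found solves \eqref{Prob}, and $X(S)$ is empty if none is found.

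Every program is computed in polynomial time from $A$, $c$ and $O(N^2)$ integers of absolute value at most $K$. So all the programs have polynomial size.\qed
\end{proof}

Reis and Rothvoss \cite[Corollary 6]{RR} solve integer programs in $d$ variables in randomized time $(\log 2d)^{O(d)}poly$. The preprint \cite{IP} gives deterministic time $2^{O(d)}poly$; only the second statement of the next corollary depends on it.

\begin{corollary}
The problem \eqref{Prob} is solvable by a bounded-error randomized algorithm in time $\Delta^{O(\log\log\log\Delta/\log\log\Delta)}poly$. With the algorithm of \cite{IP}, it is solvable deterministically in time $\Delta^{O(1/\log\log\Delta)}poly$. Both bounds also hold with $\Delta=\max\{\Delta(A),16\}$.
\end{corollary}

\begin{proof}
Use these algorithms as the oracle in Theorem \ref{AlgTh} with $K=\lceil L^{1/3}\rceil$. In the randomized case, polynomially many repetitions of each call make the total error probability small. For the last statement, recall that $V(S)\le(n+1)\Delta(A)$. The factor $n+1$ contributes only a polynomial.\qed
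\end{proof}

We turn to the converse. In the following construction, every inequality is repeated many times. This keeps all coordinates small, so that congruences become equalities.

\begin{theorem}\label{EmbedTh}
Let $h\ge1$ be an integer, and let $B\in\mathbb Z^{m\times d}$ and $b\in\mathbb Z^m$ have entries of absolute value at most $h$. Put
\[
P=\{z\in[0,h]^d:\ Bz\le b\},\qquad \nu=(d+m+2)h .
\]
In time $\nu^{O(1)}$, one can construct a lattice simplex $S=conv(A)$ of dimension $\nu^{O(1)}$ with $V(S)=\Delta(A)\le\nu^{O(d)}$, and an injective affine map that takes $P\cap\mathbb Z^d$ onto $X(S)$.
\end{theorem}

\begin{proof}
Put $g=h+dh^2$ and $s_j(t,z)=b_jt-(Bz)_j$. Consider the following linear forms in $(t,z)\in\mathbb R^{1+d}$:
\[
t;\qquad z_i,\quad ht-z_i\quad(i\in[d]);\qquad s_j,\quad gt-s_j\quad(j\in[m]).
\]
Their sum is $\sigma t$, where $\sigma=1+dh+mg$. Since $s_j(1,z)\le g$ on $[0,h]^d$, all the forms are non-negative at $(1,z)$ if and only if $z\in P$.

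Let $\mu$ be $2$ plus the largest $\ell_1$-norm of the coefficient vector of a form. Listing each form $\mu$ times defines an injective linear map $\Phi:\mathbb R^{1+d}\to\mathbb R^N$, where $N=\mu(1+2d+2m)$. Put
\[
q=\mu\sigma,\qquad \Lambda=\mathbb Z^N+\frac1q\,\Phi(\mathbb Z^{1+d}).
\]
We have $\mathbf 1^\top\Phi(t,z)=qt$, so $\mathbf 1\in\Lambda^*$. Let $S$ be the corresponding simplex, with a vertex at the origin. Both $N$ and $q$ are $\nu^{O(1)}$, and $\Delta(A)=V(S)\le q^{d+1}$. We show that $z\mapsto A\Phi(1,z)/q$ is the required map.

If $z\in P\cap\mathbb Z^d$, then $x=\Phi(1,z)/q$ is a non-negative vector of $\Lambda$ with $\mathbf 1^\top x=1$. One of its coordinates is $1/q$, so it is not a vertex.

Conversely, let $x\in\Lambda\cap[0,1)^N$ satisfy $\mathbf 1^\top x=1$. Then $qx\equiv\Phi(t,z)\pmod q$ for some $(t,z)\in\mathbb Z^{1+d}$. The $\mu$ coordinates of $x$ that belong to one form are congruent modulo $1$, so they are equal. Hence every coordinate of $qx$ lies in $[0,q/\mu]=[0,\sigma]$.

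The variables $t$ and $z_i$ are themselves among the forms. After changing them by multiples of $q$, we may assume that they equal the corresponding coordinates of $qx$, and thus lie in $[0,\sigma]$. Then
\[
\|qx-\Phi(t,z)\|_\infty\le\sigma+(\mu-2)\sigma<q,
\]
so $qx=\Phi(t,z)$. Summing the coordinates gives $t=1$, and $x\ge0$ gives $z\in P$.\qed
\end{proof}

Call a family of integer programs \emph{polynomially bounded} if their feasible sets have the form $P\cap\mathbb Z^d$ of Theorem \ref{EmbedTh} with $m,h\le d^{O(1)}$. One example is satisfiability with $d$ variables and polynomially many clauses of unrestricted length.

\begin{corollary}
Let $0<\varepsilon\le1$ be fixed.
\begin{enumerate}
\item If all integer programs in $d$ variables are solvable in time $2^{o(d^\varepsilon)}poly$, then \eqref{Prob} is solvable in time $2^{o(\lambda^\varepsilon)}poly$.
\item If \eqref{Prob} is solvable in time $2^{o(\lambda^\varepsilon)}poly$, then every polynomially bounded family is solvable in time $2^{o(d^\varepsilon)}poly$. The same implication holds for the two feasibility problems.
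\end{enumerate}
\end{corollary}

\begin{proof}
For the first statement, take $K=\lceil L^{\varepsilon/3}\rceil$ in Theorem \ref{AlgTh}. The programs have at most $3\lambda/\varepsilon+1$ variables, and $K^2\log^2L=o(\lambda^\varepsilon)$.

For the second, Theorem \ref{EmbedTh} gives a simplex with $L=O(d\log d)$, and hence $\lambda=O(d)$. Each $z_i$ is $q$ times a barycentric coordinate, so a linear objective in $z$ transfers to $S$ in polynomial time.\qed
\end{proof}

The methods of \cite{GC,GMPV} inspect a list of candidate points that depends on $c$ at most through the choice of a vertex of $S$. The union of these $n+1$ lists must contain every extreme point. Our last statement shows that no method of this kind runs in time $\Delta^{o(1)}poly$.

\begin{corollary}
There is a constant $\beta>0$ and there are lattice simplices $S$ of arbitrarily large normalized volume, with dimension and input length $(\log V(S))^{O(1)}$, such that $X(S)$ has at least $V(S)^\beta$ extreme points.
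\end{corollary}

\begin{proof}
For $r\ge2$, let $P$ be the product of $r$ copies of the polygon with the vertices $(i,i^2)$, $i=0,\dots,r$. It has $(r+1)^r$ vertices, all of them integer. It has the form required in Theorem \ref{EmbedTh} with $d=2r$, $m=r(r+1)$ and $h=r^2$. The resulting simplex has dimension and input length $r^{O(1)}$, and $X(S)$ has $(r+1)^r$ extreme points. Finally, $(r+1)^r\le|X(S)|\le V(S)\le r^{O(r)}$.\qed
\end{proof}

\begin{thebibliography}{99}

\bibitem{BCV} Balko, M., Cibulka, J., Valtr, P.: Covering lattice points by subspaces and counting point-hyperplane incidences. Discrete Comput. Geom. \textbf{61} (2019)

\bibitem{BOR} Borisov, A.: Convex lattice polytopes and cones with few lattice points inside, from a birational geometry viewpoint. arXiv:math/0001109 (2000)

\bibitem{GRA} Grayson, D.R.: Reduction theory using semistability. Comment. Math. Helv. \textbf{59} (1984)

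\bibitem{GC} Gribanov, D.V., Chirkov, A.Y.: The width and integer optimization on simplices with bounded minors of the constraint matrices. Optim. Lett. \textbf{10} (2016)

\bibitem{GMPV} Gribanov, D.V., Malyshev, D.S., Pardalos, P.M., Veselov, S.I.: FPT-algorithms for some problems related to integer programming. J. Comb. Optim. \textbf{35} (2018); arXiv:1712.06309

\bibitem{IP} Integer programming in deterministic singly exponential time. Preprint, arXiv:2612.22721 (2026)

\bibitem{ETH} OpenAI: The exponential time hypothesis is false. As cited in: Dhar, A., Randolph, T., W\c{e}grzycki, K.: Integer programming with polyhedral constraints on the image. arXiv:2611.17311 (2026)

\bibitem{PIS} Pisier, G.: Remarques sur un r\'esultat non publi\'e de B.~Maurey. S\'eminaire d'Analyse Fonctionnelle 1980--1981, \'Ecole Polytechnique (1981)

\bibitem{RS} Regev, O., Stephens-Davidowitz, N.: A reverse Minkowski theorem. Ann. of Math. \textbf{199} (2024)

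\bibitem{RR} Reis, V., Rothvoss, T.: The subspace flatness conjecture and faster integer programming. Proc. FOCS 2023; arXiv:2303.14605

\bibitem{SCHR} Schrijver, A.: Theory of Linear and Integer Programming. Wiley (1986)

\bibitem{SEB} Seb\H{o}, A.: An introduction to empty lattice simplices. Proc. IPCO 1999, LNCS \textbf{1610} (1999)

\bibitem{TV} Tao, T., Vu, V.: Additive Combinatorics. Cambridge University Press (2006)

\end{thebibliography}

\end{document}
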